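# The optimal convergence exponent of the Krasnosel'skiĭ–Mann iteration for smooth mappings of Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsushita proved that the residual of the Krasnosel'skiĭ–Mann (KM) iteration is $o(1/\sqrt{\sigma_k})$ whenever $\sigma_k=\sum_{j\le k}\alpha_j(1-\alpha_j)\to\infty$. We study how far smoothness improves this rate for a fixed nonexpansive mapping of $\mathbb R^d$ with a fixed point. If $\limsup_k\alpha_k<1$, no improvement is possible for $C^2$ mappings, even in the plane. For $C^\infty$ mappings the residual is $o(\sigma_k^{-p})$ for every $p<11/12$, and an example in $\mathbb R^3$ shows that the number $11/12$ cannot be increased. In dimensions one and two the optimal exponent for $C^\infty$ mappings is $1$. The same exponents are optimal for the proximal point algorithm and the Douglas–Rachford method with smooth monotone operators.

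2020 *Mathematics subject classification*: primary 47H09; secondary 47H05, 47H10, 47J25.

*Keywords and phrases*: Krasnosel'skiĭ–Mann iteration, convergence rate, lower bound, smooth nonexpansive mapping, proximal point algorithm, Douglas–Rachford method.

## 1. Introduction

Let $T$ be a nonexpansive mapping on a real Hilbert space with $\mathrm{Fix}(T)\neq\emptyset$. The Krasnosel'skiĭ–Mann (KM) iteration with initial point $x_0$ and relaxation parameters $\{\alpha_k\}\subset[0,1]$ is
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k),\qquad k=0,1,2,\ldots. \tag{1.1}$$
We write
$$r_k:=\|(I-T)(x_k)\|,\qquad \sigma_k:=\sum_{j=0}^k\alpha_j(1-\alpha_j),\qquad t_k:=\sum_{j=0}^{k-1}\alpha_j .$$
Suppose that $\sigma_k\to\infty$. Cominetti *et al.* [7] proved that the residual $r_k$ is $O(1/\sqrt{\sigma_k})$. Davis and Yin [8] obtained a little-$o$ rate for parameters bounded away from $0$ and $1$. Matsushita [13, Theorem 3.1] removed this restriction and showed that
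$$r_k=o(1/\sqrt{\sigma_k}). \tag{1.2}$$
A stochastic version of (1.2) was recently given in [6].

The estimate (1.2) concerns one mapping as $k\to\infty$. The worst-case examples of Bravo and Cominetti [4] and of Gu and Yang [9] change with $k$, so they do not show that (1.2) is sharp. The same is true of the smooth examples of Jang and Ryu [10], whose dimension grows with $k$. Davis and Yin [8] showed that the exponent $1/2$ cannot be increased for a fixed linear mapping, but their space is infinite dimensional. In the other direction, faster rates are known under error bounds [2, 12], for proximal mappings of convex functions [5] and for modified iterations [3]. We do not know of an earlier improvement of (1.2) that uses only the differentiability of $T$.

In this paper we determine the best exponent in (1.2) for nonexpansive $C^\infty$ mappings $T:\mathbb R^d\to\mathbb R^d$ with a fixed point. It is
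$$p_d:=\begin{cases}1&\text{if } d\le 2,\\ 11/12&\text{if } d\ge3.\end{cases} \tag{1.3}$$
More precisely, $r_k=o(\sigma_k^{-p})$ for every $p<p_d$, every such mapping and all parameters with $\sigma_k\to\infty$ (Theorem 4.4). If also $\limsup_k\alpha_k<1$, then this estimate fails for some such mapping whenever $p>p_d$ (Corollary 3.3).

The main example is a single $C^\infty$ mapping of $\mathbb R^3$. For infinitely many $k$, and for all choices of relaxation parameters at once, its residual is at least $k^{-11/12}$ times a prescribed sequence tending to zero (Theorem 3.1). A second example shows that two derivatives give no gain: when $\limsup_k\alpha_k<1$, the rate (1.2) cannot be improved by any factor tending to zero for $C^2$ mappings of the plane. Fifteen derivatives already give a power saving in every finite dimension. We do not decide what happens at the endpoint $p=p_d$.

Section 2 collects notation and two elementary lemmas. The examples are constructed in Section 3, and the matching upper bounds are proved in Section 4. Sections 5 and 6 treat the proximal point algorithm and the Douglas–Rachford method.

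## 2. Preliminaries

The space $\mathbb R^d$ carries the Euclidean inner product, and $\mathbb R^2$ is identified with $\mathbb C$. A prime denotes a derivative. The letter $C$ denotes a positive constant which may change from line to line.

A mapping $G:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y$. It is *firmly nonexpansive* if
$$\|G(x)-G(y)\|^2\le\langle G(x)-G(y),x-y\rangle\qquad(x,y\in\mathbb R^d).$$
The latter property is equivalent to the nonexpansiveness of $I-2G$, and also to the firm nonexpansiveness of $I-G$ (see [1]). It implies that, for $\alpha\in[0,1]$,
$$\|(I-\alpha G)(x)-(I-\alpha G)(y)\|^2\le\|x-y\|^2-\alpha\langle G(x)-G(y),x-y\rangle. \tag{2.1}$$

We call a matrix $L$ *firm* if $\|Lh\|^2\le\langle Lh,h\rangle$ for all $h$, that is, if $\|I-2L\|\le1$. The firm matrices form a closed convex set containing $0$. A $C^1$ mapping of $\mathbb R^d$ is firmly nonexpansive if and only if its derivative is firm everywhere. A symmetric positive semidefinite matrix $L$ satisfies $\|Lh\|^2\le\|L\|\langle Lh,h\rangle$.

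We use two standard properties of (1.1) (see [1, Theorem 5.14 and its proof]). The sequences $\{r_k\}$ and $\{\|x_k-u\|\}$, for $u\in\mathrm{Fix}(T)$, are nonincreasing. If $\{y_k\}$ also satisfies (1.1), then
$$\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_k\|^2-\alpha_k(1-\alpha_k)\|(I-T)(x_k)-(I-T)(y_k)\|^2. \tag{2.2}$$

The first lemma allows us to construct examples locally.

**Lemma 2.1.** *There is $c_0\in(0,1/2]$ with the following property. Let $P$ be a $C^\infty$ mapping from $\{x\in\mathbb R^d:\|x\|<1/2\}$ to $\mathbb R^d$ such that $P(0)=0$ and $P'$ is firm everywhere. Then there is a firmly nonexpansive $C^\infty$ mapping $G$ on $\mathbb R^d$ with $G(x)=c_0P(x)$ for $\|x\|\le1/4$.*

*Proof.* Take a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $\|x\|\le1/3$ and to $0$ for $\|x\|\ge2/5$. Put $K:=2\max\|\nabla\chi\|$. Let $g$ be a nondecreasing $C^\infty$ function equal to $0$ on $[0,1/4]$ and to $K$ on $[1/3,\infty)$, and put $Q(x):=g(\|x\|)x$. Then
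$$(\chi P+Q)'=\chi P'+L,\qquad L:=P(\nabla\chi)^{\mathsf T}+Q'.$$
The matrix $Q'$ is symmetric, positive semidefinite and bounded. Where $\nabla\chi\ne0$ we have $Q'=KI$ and $\|P(\nabla\chi)^{\mathsf T}\|\le K/2$. Hence $\|Lh\|^2\le C\langle Lh,h\rangle$ everywhere, with $C$ independent of $P$. If $2c_0\le\min\{1,1/C\}$, then the derivative of $G:=c_0(\chi P+Q)$ is the mean of two firm matrices. □

**Lemma 2.2.** *Let $\phi\in C^m[-\ell,\ell]$ satisfy $|\phi^{(m)}|\le M$, and put $K:=\max_{[0,\ell]}|\phi|+M\ell^m$. There is a constant $C$, depending only on $m$, such that*
$$\ell^n|\phi^{(n)}(0)|\le CK\quad(0\le n<m),\qquad \max_{[-\ell,0]}|\phi|\le CK.$$

*Proof.* By scaling, we may take $\ell=1$. The Taylor polynomial of degree $m-1$ at $0$ differs from $\phi$ by at most $M$ on $[-1,1]$, so it is bounded by $K$ on $[0,1]$. All norms on the space of such polynomials are equivalent, and both estimates follow. □

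## 3. Krasnosel'skiĭ–Mann iteration: lower bounds

Like the examples in [8, 9], ours are based on slow rotations. In finite dimensions, infinitely many rotations must share one plane, and each must be switched off without destroying monotonicity. In $\mathbb R^3$ we switch them off along an axis, and the convex term $|w|^6(1+z^2)$ compensates for the resulting shear. Over a time $N$, this term allows an angular speed of order $N^{-2/3}$ and shrinks the radius of rotation only to order $N^{-1/4}$. The product of these two quantities is $N^{-11/12}$.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.

**Theorem 3.1.** *Let $\{\varepsilon_N\}$ be a sequence of positive numbers tending to zero. There exist a firmly nonexpansive $C^\infty$ mapping $T$ on $\mathbb R^3$ with $T(0)=0$, a point $x_0$ and integers $N_1<N_2<\cdots$ such that, for every $\{\alpha_k\}\subset[0,1]$, the sequence (1.1) satisfies*
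$$\|(I-T)(x_k)\|\ge\varepsilon_{N_j}N_j^{-11/12}\qquad\text{whenever } t_k\le N_j. \tag{3.1}$$

*Proof.* Write $x=(z,w)\in\mathbb R\times\mathbb C$ and $\rho=|w|$. Directions are written $h=(\xi,\eta)\in\mathbb R\times\mathbb C$. In Steps 1 and 2 we work on the ball $\|x\|<1/2$.

*Step 1: the building blocks.* Let $\varphi(z,w):=\rho^6(1+z^2)$. With $s:=\mathrm{Re}(\bar w\eta)$,
$$\langle\varphi''h,h\rangle=2\rho^6\xi^2+24z\rho^4s\xi+(1+z^2)(6\rho^4|\eta|^2+24\rho^2s^2).$$
Since $|24z\rho^4s\xi|\le12\rho^4|s\xi|\le24\rho^2s^2+\tfrac32\rho^6\xi^2$, we have
$$\langle\varphi''h,h\rangle\ge\tfrac12\rho^6\xi^2. \tag{3.2}$$

Put $\zeta_j:=8^{-j-1}$ for $j\ge0$. For $j\ge1$ and $\nu\in(0,1]$, define
$$f_j(z):=\int_0^z\psi(v/\zeta_j)\,dv,\qquad b_j(z):=\psi(z/\zeta_j-1),\qquad \mu_{j,\nu}:=\nu^2\big((b_j')^2+\mathrm i\,b_j\big)+\nu^3b_j^2 .$$
These functions have the following properties.

- $f_j=0$ on $(-\infty,\zeta_j]$, $f_j(2\zeta_j)>0$ and $0\le f_j'\le1$.
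- $\mu_{j,\nu}=0$ on $(-\infty,2\zeta_j]$ and $\mu_{j,\nu}=\nu^3+\mathrm i\nu^2$ on $[3\zeta_j,\infty)$. The real and imaginary parts of $\mu_{j,\nu}$ are nonnegative.
- $f_j'=1$ wherever $b_j'\ne0$.
- $|\mu_{j,\nu}'|\le K_j\nu^2|b_j'|$, where $K_j:=3+2\max|b_j''|$.

Set $\kappa_j:=1/(2K_j^2)$ and
$$Q_{j,\nu}(z,w):=\nabla\varphi(z,w)+\big(\nu^3f_j(z),\ \kappa_j\mu_{j,\nu}(z)w\big).$$
We claim that there is a constant $C_j$, independent of $\nu$, such that
$$\|Q_{j,\nu}'h\|^2\le C_j\langle Q_{j,\nu}'h,h\rangle. \tag{3.3}$$
Dropping the indices, we have $Q'h=\varphi''h+(\nu^3f'\xi,\ \kappa\mu'w\xi+\kappa\mu\eta)$. Hence
$$\langle Q'h,h\rangle\ge\langle\varphi''h,h\rangle+\nu^3f'\xi^2+\kappa(\mathrm{Re}\,\mu)|\eta|^2-\kappa|\mu'|\rho|\xi||\eta|.$$
The last term vanishes unless $b'\neq0$, and then $f'=1$. In that case the inequality $\nu^2\rho^2\le\nu^3+\rho^6$ gives
$$\kappa|\mu'|\rho|\xi||\eta|\le\tfrac12\kappa\nu^2(b')^2|\eta|^2+\tfrac14\nu^2\rho^2\xi^2\le\tfrac12\kappa(\mathrm{Re}\,\mu)|\eta|^2+\tfrac14(\nu^3f'+\rho^6)\xi^2 .$$
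By (3.2), it follows that everywhere
$$\langle Q'h,h\rangle\ge\tfrac12\big(\langle\varphi''h,h\rangle+\nu^3f'\xi^2+\kappa(\mathrm{Re}\,\mu)|\eta|^2\big).$$
On the other hand, with constants independent of $\nu$,
$$\|\varphi''h\|^2\le C\langle\varphi''h,h\rangle,\qquad (\nu^3f')^2+|\mu'|^2\le C\nu^3f',\qquad |\mu|^2\le C\,\mathrm{Re}\,\mu .$$
This proves (3.3).

*Step 2: the mapping.* Choose $c_j\in(0,2^{-j-3}]$ so that $c_jC_j\le2^{-j}$ and so that, for every $\nu\in(0,1]$, the derivatives of $c_jQ_{j,\nu}$ of orders $0,\ldots,j$ are bounded by $2^{-j}$. This is possible because $Q_{j,\nu}$ is a polynomial in $\nu$. Put $a_j:=c_0c_j$ and $a:=\sum_ja_j\le1/16$.

We now choose the integers $N_j$ inductively. Let $S_1:=0$ and, for $j\ge2$,
$$S_j:=\frac{N_{j-1}}{a_{j-1}f_{j-1}(2\zeta_{j-1})}.$$
With $N_0:=1$, take $N_j>N_{j-1}$ so large that
$$N_j^{-1/4}\le\tfrac18e^{-S_j}\qquad\text{and}\qquad\varepsilon_{N_j}\le\tfrac14a_j\kappa_j. \tag{3.4}$$
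Put $\nu_j:=N_j^{-1/3}$ and $\mu_j:=\mu_{j,\nu_j}$.

The mapping $P:=\sum_jc_jQ_{j,\nu_j}$ is $C^\infty$ and $P(0)=0$. By (3.3), each $2^jc_jQ'_{j,\nu_j}$ is firm, so $P'$ is firm. Let $G$ be given by Lemma 2.1, and set
$$T:=I-G,\qquad x_0:=(1/8,1/8).$$
All iterates lie in the ball $\|x\|\le1/4$. On this ball $\|G'\|\le1/2$ and $G(z,w)=(G_1(z,w),M(z,w)w)$, where
$$G_1=2az\rho^6+\sum_{n\ge1}\frac{a_n}{N_n}f_n(z),\qquad M=6a(1+z^2)\rho^4+\sum_{n\ge1}a_n\kappa_n\mu_n(z).$$

Write $x_k=(z_k,w_k)$, $\rho_k=|w_k|$ and $M_k=M(x_k)$. Since $0\le G_1\le2az$ for $z\ge0$, the sequence $\{z_k\}$ is positive and nonincreasing. Comparing $G(z,w)$ with $G(z,0)$ shows that $|M|\le1/2$. Therefore
$$\rho_{k+1}\ge(1-\alpha_k\mathrm{Re}\,M_k)\rho_k\ge(1-\alpha_k/2)\rho_k,\qquad\text{and so}\qquad\rho_k\ge\tfrac18e^{-t_k}. \tag{3.5}$$
For the rest of the proof, fix $j\ge1$.

*Step 3: if $t_k\le N_j$, then $z_k\ge3\zeta_j$.* Put $y_k:=\min\{z_k,\zeta_{j-1}\}$, so that $y_0=\zeta_{j-1}$. The function $z\mapsto z-\alpha_kG_1(z,w_k)$ is increasing on $[0,z_k]$, and $f_n(y_k)=0$ for $n<j$. Hence
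$$y_{k+1}\ge y_k-\alpha_kG_1(y_k,w_k)\ge y_k-\alpha_k\zeta_{j-1}(2a\rho_k^6+a/N_j).$$
Since $\langle G(x),x\rangle\ge6a\rho^6$, inequality (2.1) with $y=0$ gives $\sum_k2a\alpha_k\rho_k^6\le\|x_0\|^2/3\le1/48$. Thus, for $t_k\le N_j$,
$$z_k\ge y_k\ge\zeta_{j-1}(1-1/48-a)\ge3\zeta_j.$$

*Step 4: if $t_k\ge S_j$, then $z_k\le2\zeta_{j-1}$.* This is clear for $j=1$. Let $j\ge2$ and suppose that $z_k>2\zeta_{j-1}$. Then $G_1(x_n)\ge1/S_j$ for all $n\le k$. Hence $0<z_k\le1/8-t_k/S_j$, which forces $t_k<S_j$.

*Step 5: if $t_k\le N_j$, then $\rho_k\ge\rho_*/4$, where $\rho_*:=N_j^{-1/4}$.* Let $l$ be the last index not exceeding $k$ with $\rho_l\ge\rho_*$. It exists because $\rho_0\ge\rho_*$, and we may assume that $l<k$. By (3.5), $\rho_{l+1}\ge\rho_*/2$.

Let $l<n<k$. Then $\rho_n<\rho_*$, so $t_n>S_j$ by (3.4) and (3.5). Steps 3 and 4 give $3\zeta_j\le z_n\le2\zeta_{j-1}$. Thus $\mu_1,\ldots,\mu_{j-1}$ vanish at $z_n$, while the real parts of $\mu_j,\mu_{j+1},\ldots$ at $z_n$ are at most $1/N_j$. Consequently,
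$$\mathrm{Re}\,M_n\le7a\rho_*^4+a/N_j=8a/N_j.$$
By (3.5), $\rho_k\ge\tfrac12\rho_*(1-8at_k/N_j)\ge\rho_*/4$.

Finally, let $t_k\le N_j$. Step 3 gives $\mathrm{Im}\,M_k\ge a_j\kappa_jN_j^{-2/3}$. By Step 5 and (3.4),
$$\|(I-T)(x_k)\|\ge|M_k|\rho_k\ge\tfrac14a_j\kappa_jN_j^{-2/3-1/4}\ge\varepsilon_{N_j}N_j^{-11/12}.\qquad\square$$

If only finitely many derivatives are required, the rotations can be switched off radially.

**Theorem 3.2.** *Let $m\ge2$ be an integer and let $\{\varepsilon_N\}$ be a sequence of positive numbers tending to zero. There exist a firmly nonexpansive $C^m$ mapping $T$ on $\mathbb R^2$ with $T(0)=0$, a point $x_0$ and integers $N_1<N_2<\cdots$ such that, for every $\{\alpha_k\}\subset[0,1]$, the sequence (1.1) satisfies*
$$\|(I-T)(x_k)\|\ge\varepsilon_{N_j}N_j^{-(1-1/m)}\qquad\text{whenever } t_k\le N_j.$$

*Proof.* Choose a nondecreasing $C^\infty$ function $\Gamma$ which vanishes on $[0,1/2]$, is constant on $[3,\infty)$ and satisfies $\min\{\Gamma'(\rho),\Gamma(\rho)/\rho\}\ge\max\psi'$ on $[1,2]$. For $w\in\mathbb C$ and $\rho=|w|$, put
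$$V(w):=\big(\Gamma(\rho)/\rho+\mathrm i\psi(\rho)\big)w,\qquad U(w):=\psi(2\rho)w.$$
Each derivative of $V$ and $U$ of positive order is bounded. If $h_1$ and $h_2$ are the radial and tangential components of $h$, then
$$\langle V'h,h\rangle=\Gamma'(\rho)h_1^2+\rho\psi'(\rho)h_1h_2+\frac{\Gamma(\rho)}{\rho}h_2^2\ge0.$$

For $0<s\le1$, define $Q_s(w):=s^mV(w/s)+s^{m+1}U(w/s)$. The derivatives of $Q_s$ of orders $1,\ldots,m$ are bounded uniformly in $s$, and $Q_s(w)=0$ for $\rho\le s/2$. For $\rho\le s$, the matrix $Q_s'$ is symmetric and positive semidefinite. For $\rho\ge s$,
$$\langle Q_s'h,h\rangle\ge s^m\|h\|^2\qquad\text{and}\qquad\|Q_s'h\|^2\le Cs^{2m-2}\|h\|^2\le Cs^m\|h\|^2.$$
We can therefore fix $a>0$ so small that $2aQ_s'$ is firm everywhere for all $s$, and $a(\Gamma(3)+1)\le1/8$.

Let $s_0:=1$ and $N_0:=1$. Inductively, put $s_j:=(s_{j-1}/N_j)^{1/m}$, where $N_j>N_{j-1}$ is so large that
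$$s_j\le s_{j-1}/16\qquad\text{and}\qquad\varepsilon_{N_j}\le a2^{-j-3}s_{j-1}^{2-1/m}.$$
Then $G:=a\sum_{j\ge1}2^{-j}Q_{s_j}$ is $C^m$ and firmly nonexpansive, and $\|G'\|\le1/2$. Set $T:=I-G$ and $x_0:=1$.

We have $G(w)=M(\rho)w$, where $|M|\le1/2$ and
$$\rho\,\mathrm{Re}\,M(\rho)\le s_j^m/8\quad(\rho\le s_{j-1}/2),\qquad \mathrm{Im}\,M(\rho)\ge a2^{-j}s_j^{m-1}\quad(\rho\ge2s_j).$$
The sequence $\rho_k:=|x_k|$ is nonincreasing, and $\rho_{k+1}\ge\rho_k-\alpha_k\rho_k\mathrm{Re}\,M(\rho_k)\ge\rho_k/2$. Its first term not exceeding $s_{j-1}/2$, if there is one, is thus at least $s_{j-1}/4$. Each later step decreases it by at most $\alpha_ks_j^m/8$. Hence, for $t_k\le N_j$,
$$\rho_k\ge s_{j-1}/4-N_js_j^m/8=s_{j-1}/8\ge2s_j.$$
It follows that $\|G(x_k)\|\ge a2^{-j-3}s_{j-1}s_j^{m-1}\ge\varepsilon_{N_j}N_j^{-(1-1/m)}$. □

We now express these bounds in terms of $\sigma_k$.

**Corollary 3.3.** *Let $\{\alpha_k\}\subset[0,1]$ satisfy $\sigma_k\to\infty$ and $\limsup_k\alpha_k<1$. Let $\{\eta_k\}$ be a sequence of positive numbers tending to zero. In each of the cases*

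(i) *$d\ge3$, class $C^\infty$ and $p=11/12$;*

(ii) *$d\ge2$, class $C^m$ with $m\ge2$, and $p=1-1/m$;*

(iii) *$d\ge1$, class $C^\infty$ and $p>1$,*

*there exist a firmly nonexpansive mapping $T$ on $\mathbb R^d$ of the stated class, with $T(0)=0$, and a point $x_0$ such that*
$$\limsup_{k\to\infty}\ \sigma_k^{p}\,\|(I-T)(x_k)\|/\eta_k=\infty.$$

*Proof.* By taking a product with an identity mapping, we reduce each case to its least dimension. The assumptions give $t_{k+1}\le C\sigma_k$ for large $k$.

For (i) and (ii), let $k(N):=\max\{k:t_k\le N\}$. Then $k(N)\ge N$, and $N<t_{k(N)+1}\le C\sigma_{k(N)}$ for large $N$. Apply Theorem 3.1 or Theorem 3.2 with $\varepsilon_N:=\sqrt{\eta_{k(N)}}$, and take $k=k(N_j)$.

For (iii), choose an integer $n\ge1$ with $1+1/(2n)<p$. Apply Lemma 2.1 to $P(x)=x^{2n+1}$, and take $T:=I-G$ and $x_0:=1/4$. Then $x_{k+1}=x_k(1-\alpha_kc_0x_k^{2n})>0$, so $x_{k+1}^{-2n}\le x_k^{-2n}+C\alpha_k$. Therefore $r_k=c_0x_k^{2n+1}\ge C^{-1}(1+t_k)^{-1-1/(2n)}$. □

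**Remark 3.4.**

(a) Case (ii) with $m=2$ shows that [13, Theorem 3.1] is best possible for $C^2$ mappings of the plane.

(b) Since $t_k\le k$, the bound (3.1) applies at $k=N_j$ for all relaxation parameters in $[0,1]$, including those chosen with full knowledge of $T$.

(c) Take $\alpha_k=1/2$ and $\varepsilon_N=1/\log(N+2)$ in Theorem 3.1. Then $\{kr_k\}$ is unbounded and $\{r_k\}$ is nonincreasing, so $\sum_k\|x_{k+1}-x_k\|=\infty$. Thus a convergent KM sequence of a $C^\infty$ mapping can have infinite length.

## 4. Krasnosel'skiĭ–Mann iteration: upper bounds

We show that no $C^\infty$ mapping of a Euclidean space has a smaller exponent than the mapping of Theorem 3.1. Throughout this section, $T$ is nonexpansive on $\mathbb R^d$ and $T(0)=0$. We put
$$G:=\tfrac12(I-T),\qquad F:=I-G,\qquad D(x,y):=\langle G(x)-G(y),x-y\rangle .$$
We also write $\Delta(x,y):=D(x,y)/\|x-y\|$, with $\Delta(x,x):=0$. The mapping $G$ is firmly nonexpansive. Constants may depend on $T$, on its order of differentiability and on the exponent $p$.

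The first lemma reduces the problem to $\alpha_k=1/2$. Inequality (4.1) is a form of the Chernoff-type estimates in [11, 14]. Comparison with the orbit of an approximate fixed point is also used in [15].

**Lemma 4.1.** *Let $0<p\le1$. Suppose that $\|(I-T)(F^n(x))\|\le Kn^{-p}$ for all $n\ge1$ and all $\|x\|\le1/2$. If $\|x_0\|\le1/2$ and $\sigma_k\to\infty$, then the sequence (1.1) satisfies $r_k=O(\sigma_k^{-p})$.*

*Proof.* We first show that
$$\|x_k-T^n(x_0)\|^2\le r_0^2\big((t_k-n)^2+t_k\big)\qquad(k,n\ge0). \tag{4.1}$$
If $k=0$ or $n=0$, this follows from the triangle inequality. For $n\ge1$,
$$\|x_{k+1}-T^n(x_0)\|^2\le(1-\alpha_k)\|x_k-T^n(x_0)\|^2+\alpha_k\|x_k-T^{n-1}(x_0)\|^2 .$$
By induction on $k$, the right-hand side is at most $r_0^2\big((t_k-n)^2+2\alpha_k(t_k-n)+t_{k+1}\big)$. This gives (4.1) for $k+1$.

Fix $i$ and an integer $N\ge1$, and let $l$ be the first index with $t_l\ge t_i+N$. Apply (4.1), starting from $x_i$, to the given iteration and to the iteration with parameter $1/2$. We obtain
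$$\|x_l-T^N(x_i)\|\le\sqrt{3N}\,r_i,\qquad\|F^{2N}(x_i)-T^N(x_i)\|\le\sqrt N\,r_i .$$
Put $y_l:=F^{2N}(x_i)$, so that $\|x_l-y_l\|\le3\sqrt N\,r_i$, and define $y_{l+1},y_{l+2},\ldots$ by (1.1). The residuals of these points are at most $KN^{-p}$. Summing (2.2) from $l$ to $k\ge l$, and using the monotonicity of $\{r_k\}$, we find that
$$(\sigma_k-\sigma_{l-1})\max\{r_k-KN^{-p},0\}^2\le9Nr_i^2 .$$
Since $\sigma_{l-1}-\sigma_i\le t_l-t_i\le2N$, it follows that
$$r_k\le KN^{-p}+r_i/4\qquad\text{whenever }\sigma_k-\sigma_i\ge146N.$$

Let $i_n$ be the first index with $\sigma_{i_n}\ge150\cdot2^n$. Taking $N=2^n$ gives $r_{i_{n+1}}\le K2^{-np}+r_{i_n}/4$. Hence $\{2^{np}r_{i_n}\}$ is bounded, and the result follows because $\{r_k\}$ is nonincreasing. □

In the next two lemmas, $T$ is of class $C^m$ with $m\ge13$. It is classical that a mapping for which $D$ vanishes identically is affine with a skew-symmetric linear part. We need a quantitative version which assumes only that $D$ is small on three segments. Its proof includes the usual argument for the local boundedness of monotone operators (compare [16]).

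**Lemma 4.2.** *Let $\delta>0$, let $y,h_0,h_1,h_2$ have norm at most $1$, and suppose that $D(y+h_i,y)\le\delta$ for $i=0,1,2$.*

(i) *There is a skew-symmetric $3\times3$ matrix $W$ such that*
$$|\langle G'(y+th_i)h_j,h_k\rangle-W_{kj}|\le C\delta^{1-6/m}\qquad(0\le t\le1;\ i,j,k\in\{0,1,2\}).$$

(ii) *If $h_0=-y$, then the same estimate holds with $W=0$.*

*Proof.* Since $\|G'\|\le1$, we may assume that $\delta\le1$. Put $\theta:=\delta^{1/m}$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and define $E:\mathbb R^3\to\mathbb R^d$ by $Ee_i=h_i$. The mapping
$$\Phi(\xi):=E^{\mathsf T}\big(G(y+E\xi)-G(y)\big)$$
is monotone, $\Phi(0)=0$, and its derivatives of order $m$ are bounded by $C$ for $\|\xi\|\le2$.

The function $t\mapsto\Phi_i(te_i)$ is nondecreasing. Its values at $0$ and $1$ are $0$ and $D(y+h_i,y)\le\delta$. Lemma 2.2, applied with $\ell=\theta$ at both ends of $[0,1]$, gives
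$$|\Phi_i(te_i)|\le C\delta\qquad(-\theta\le t\le1+\theta). \tag{4.2}$$

Let $i\ne j$ and $s,t\in\{-\theta,1+\theta\}$, and write $b_{ji}(s):=\Phi_j(se_i)/s$. Monotonicity at the points $se_i$ and $te_j$, together with (4.2), yields
$$st\,\big(b_{ji}(s)+b_{ij}(t)\big)\le s\Phi_i(se_i)+t\Phi_j(te_j)\le C\delta .$$
Put $\kappa:=C\delta\theta^{-2}$. Of the four sums $b_{ji}(s)+b_{ij}(t)$, the two with $s=t$ are at most $\kappa$, and the two with $s\ne t$ are at least $-\kappa$. The first pair has the same total as the second pair. Hence all four sums have modulus at most $3\kappa$.

Define $W_{ii}:=0$ and $W_{ji}=-W_{ij}:=b_{ji}(1+\theta)$ for $i<j$. Then $|b_{ji}(s)-W_{ji}|\le6\kappa$ for all $i\neq j$ and both values of $s$. Thus the monotone mapping $\Psi:=\Phi-W$ satisfies
$$\|\Psi(v)\|\le C\delta\theta^{-2}\qquad\text{for } v\in\mathcal V:=\{-\theta e_i,\ (1+\theta)e_i: i=0,1,2\}.$$

The convex hull of $\mathcal V$ contains the ball of radius $\theta/2$ about $0$. For $t\in[0,1]$, the point $te_i$ is a convex combination of $(1+\theta)e_i$ and $0$ in which $0$ has weight at least $\theta/2$. The hull therefore contains the ball of radius $2\ell$ about $te_i$, where $\ell:=\theta^2/8$. If $\|\xi-te_i\|\le\ell$, then by monotonicity
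$$\ell\|\Psi(\xi)\|\le\max_{v\in\mathcal V}\langle\Psi(\xi),v-\xi\rangle\le\max_{v\in\mathcal V}\langle\Psi(v),v-\xi\rangle\le C\delta\theta^{-2}.$$
The mappings $\Psi$ and $\Phi$ have the same derivatives of order $m$. Applying Lemma 2.2 to $s\mapsto\Psi_k(te_i+se_j)$, we obtain
$$|\partial_j\Psi_k(te_i)|\le C\ell^{-1}(\delta\theta^{-4}+\ell^m)\le C\delta\theta^{-6}.$$
This is (i).

For (ii), put $L:=G'(0)$. Part (i) with $i=0$ and $t=1$ gives
$$|\langle Lh_j,h_k\rangle-W_{kj}|\le C\delta^{1-6/m}. \tag{4.3}$$
In particular, $\|Lh_j\|^2\le\langle Lh_j,h_j\rangle\le C\delta^{1-6/m}$.

The matrix $L+L^{\mathsf T}$ is positive semidefinite, so $Lh=0$ implies $(L+L^{\mathsf T})h=0$ and hence $L^{\mathsf T}h=0$. Thus the range of $L$ is orthogonal to $\ker L$. Let $\Pi$ be the orthogonal projection onto $(\ker L)^\perp$. In finite dimensions $\|\Pi h\|\le C\|Lh\|$ for all $h$, and therefore
$$|\langle Lh_j,h_k\rangle|=|\langle Lh_j,\Pi h_k\rangle|\le C\|Lh_j\|\|Lh_k\|\le C\delta^{1-6/m}. \tag{4.4}$$
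By (4.3) and (4.4), $|W_{kj}|\le C\delta^{1-6/m}$, which proves (ii). □

The exponent $11/12$ enters when we lengthen a short segment before applying Lemma 4.2.

**Lemma 4.3.** *Let $\delta\ge0$ and $0<\lambda\le1$. Suppose that $\|x\|,\|z\|\le\|y\|\le1/2$, that $\|x-y\|,\|z-y\|\le\lambda$ and that*
$$\Delta(y,0)\le\delta,\qquad\Delta(x,y)\le\delta\lambda,\qquad\Delta(z,y)\le\delta\lambda .$$
*Then*
$$|\langle G(x)-G(y),z-y\rangle|\le C\delta^q\lambda \tag{4.5}$$
*holds with $q=11/12-6/m$. If $d\le2$, it also holds with $q=1-12/m$.*

*Proof.* The left-hand side of (4.5) is at most $\lambda^2$, and the case $\delta=0$ follows by taking a limit. So we may assume that $0<\delta<1$. Put
$$\omega:=\delta^{1/12},\qquad\Lambda:=\max\{\lambda,\sqrt{\lambda\omega}\},\qquad h_1:=\frac\Lambda\lambda(x-y),\qquad h_2:=\frac\Lambda\lambda(z-y).$$
Then $\|h_1\|,\|h_2\|\le\Lambda\le1$. We claim that
$$D(y+h_1,y)\le C\delta\qquad\text{and}\qquad D(y+h_2,y)\le C\delta. \tag{4.6}$$
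By symmetry, it suffices to treat $h_1$. If $\lambda\ge\omega$, then $y+h_1=x$ and there is nothing to prove.

Let $\lambda<\omega$, so that $\Lambda^2=\lambda\omega$. With $v:=(x-y)/\lambda$, consider the nondecreasing function
$$\phi(s):=\langle G(y+sv)-G(y),v\rangle .$$
Its derivatives up to order $m$ are bounded by $C$ on $[-1,1]$, and $0\le\phi\le\omega^{12}\lambda$ on $[0,\lambda]$. Also $\lambda^m\le\lambda^{13}\le\omega^{12}\lambda$. By Lemma 2.2, the Taylor coefficients $\phi_n$ of $\phi$ at $0$ satisfy
$$|\phi_n|\le C\min\{1,\omega^{12}\lambda^{1-n}\}\qquad(1\le n\le10).$$
Since $\phi(-\Lambda)\le0$, only the odd coefficients matter:
$$D(y+h_1,y)=\Lambda\phi(\Lambda)\le\Lambda\big(\phi(\Lambda)-\phi(-\Lambda)\big)\le2\sum_{i=0}^4|\phi_{2i+1}|(\lambda\omega)^{i+1}+C(\lambda\omega)^6 .$$
The last term and the term with $i=0$ are at most $C\omega^{12}$. For $i\ge1$ we use $\min\{1,u\}\le u^{(i+1)/(2i)}$ to obtain
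$$|\phi_{2i+1}|(\lambda\omega)^{i+1}\le C\omega^{7+i+6/i}=C\omega^{12+(i-2)(i-3)/i}\le C\omega^{12}. \tag{4.7}$$
The final inequality holds because no integer lies strictly between $2$ and $3$. This proves (4.6).

Since $D(0,y)\le\delta$, Lemma 4.2(ii) applies with $h_0=-y$. It gives
$$|\langle G(x)-G(y),z-y\rangle|=\frac\lambda\Lambda\,\Big|\int_0^{\lambda/\Lambda}\langle G'(y+th_1)h_1,h_2\rangle\,dt\Big|\le C\frac{\lambda^2}{\Lambda^2}\,\delta^{1-6/m}\le C\frac\lambda\omega\,\delta^{1-6/m}.$$
This is (4.5) with $q=11/12-6/m$.

Now let $d\le2$, and redefine $h_1:=x-y$ and $h_2:=z-y$. These vectors have norm at most $2\|y\|$. If $\|y\|\le\delta$, the left-hand side of (4.5) is at most $2\delta\lambda$. So assume that $\|y\|>\delta$. Fix $t\in[0,1]$ and put $S:=G'(y+th_1)$.

Lemma 4.2(ii), with $2\delta\|y\|$ in place of $\delta$, gives
$$|\langle Sh_1,y\rangle|+|\langle Sy,h_2\rangle|\le C(\delta\|y\|)^{1-6/m}\le C\|y\|\delta^{1-12/m}.$$
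Lemma 4.2(i), with $h_0=0$ and with $\delta\lambda^2$ in place of $\delta$, gives
$$|\langle Sh_j,h_j\rangle|\le C(\delta\lambda^2)^{1-6/m}\le C\lambda\delta^{1-6/m}\qquad(j=1,2).$$
The space $y^\perp$ has dimension at most one. Hence either $h_2=ah_1+by$ or $h_1=ah_2+by$, with $|a|\le1$ and $|b|\le2\lambda/\|y\|$. In both cases $|\langle Sh_1,h_2\rangle|\le C\lambda\delta^{1-12/m}$. Integrating over $t\in[0,1]$ completes the proof. □

**Theorem 4.4.** *Let $m\ge13$ and let $T:\mathbb R^d\to\mathbb R^d$ be a nonexpansive $C^m$ mapping with $\mathrm{Fix}(T)\ne\emptyset$. Let $\{x_k\}$ be generated by (1.1), where $\{\alpha_k\}\subset[0,1]$ and $\sigma_k\to\infty$. Then*
$$\|(I-T)(x_k)\|=o(\sigma_k^{-p}) \tag{4.8}$$
*for every $p<11/12-6/m$ and, if $d\le2$, also for every $p<1-12/m$. In particular, if $T$ is $C^\infty$, then (4.8) holds for every $p<p_d$.*

*Proof.* After a translation and a dilation, we may assume that $T(0)=0$ and $\|x_0\|\le1/2$. Let $q\in(0,1)$ be an exponent for which Lemma 4.3 holds, and let $0<p<q$. Since $p$ is arbitrary, it is enough to verify the hypothesis of Lemma 4.1.

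Let $\|y_0\|\le1/2$, and put $y_k:=F^k(y_0)$, $v_k:=G(y_k)$ and $g_k:=\|v_k\|$. Thus $y_{k+1}=y_k-v_k$, and both $\{g_k\}$ and $\{\|y_k\|\}$ are nonincreasing. No constant below depends on $y_0$. From (2.1) with $\alpha=1$,
$$\Delta(x,y)\le2\big(\|x-y\|-\|F(x)-F(y)\|\big). \tag{4.9}$$

Fix $n=2^J$ with $J\ge1$, and suppose that $g_n>0$. For $a\ge1$, put $\lambda_a:=\min\{1,ag_n\}$, so that $\|y_{k+a}-y_k\|\le\lambda_a$ for all $k\ge n$. Define
$$\delta_{k,0}:=\Delta(y_k,0),\qquad\delta_{k,a}:=\Delta(y_{k+a},y_k)/\lambda_a\quad(a\ge1).$$
Summing (4.9) over $k\ge n$ gives $\sum_{k\ge n}\delta_{k,a}\le2$ for each $a\ge0$.

Let $\tau\ge1$ be an integer and let $1\le a,b\le2\tau$. For $k\ge n$, apply Lemma 4.3 with
$$(x,y,z)=(y_{k+a},y_k,y_{k+b}),\qquad\lambda=\lambda_{2\tau},\qquad\delta=\delta_{k,0}+\delta_{k,a}+\delta_{k,b}.$$
Averaging over $n\le k<2n$ and using the concavity of $\delta\mapsto\delta^q$, we obtain
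$$\frac1n\sum_{k=n}^{2n-1}|\langle v_{k+a}-v_k,\,y_{k+b}-y_k\rangle|\le C\tau g_nn^{-q}. \tag{4.10}$$
This is trivially true for $a=0$ as well.

We apply (4.10) to the mean velocities
$$u_{k,\tau}:=\frac{y_k-y_{k+\tau}}{\tau}=\frac1\tau\sum_{a=0}^{\tau-1}v_{k+a}.$$
They satisfy
$$u_{k,\tau}-u_{k,2\tau}=\frac1{2\tau}\sum_{a=0}^{\tau-1}(v_{k+a}-v_k)-\frac1{2\tau}\sum_{a=\tau}^{2\tau-1}(v_{k+a}-v_k).$$
Take the inner product with $u_{k,\tau}+u_{k,2\tau}$, and use (4.10) with $b=\tau$ and $b=2\tau$. This gives
$$\frac1n\sum_{k=n}^{2n-1}\big(\|u_{k,\tau}\|^2-\|u_{k,2\tau}\|^2\big)\le Cg_nn^{-q}.$$
Now sum over $\tau=1,2,4,\ldots,n/2$. For $n\le k<2n$ we have $\|u_{k,1}\|=g_k\ge g_{2n}$ and $\|u_{k,n}\|\le\min\{g_n,1/n\}$. Hence
$$g_{2n}^2\le CJg_nn^{-q}+g_n/n\le Cg_nn^{-p}.$$
The resulting inequality also holds when $g_n=0$.

The numbers $w_J:=2^{Jp}g_{2^J}$ therefore satisfy $w_1\le1$ and $w_{J+1}^2\le Cw_J$, so they are bounded by a constant. Since $\{g_k\}$ is nonincreasing and $g_0\le1/2$, we conclude that $g_k\le Ck^{-p}$ for all $k\ge1$. This is the hypothesis of Lemma 4.1. □

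**Remark 4.5.**

(a) Theorem 4.4 improves the exponent in (1.2) as soon as $m\ge15$. Together with Corollary 3.3, it shows that the optimal exponent for $C^\infty$ mappings is given by (1.3). One of the two extremal terms in (4.7), the one with $i=2$, corresponds to the function $|w|^6$ in Theorem 3.1.

(b) The constants must depend on $T$, since the worst-case examples in [9] are linear mappings of the plane.

(c) For $q=11/12-6/m$, finite dimensionality was used only to bound the derivatives of $T$ on bounded sets and to obtain (4.4). This part of Theorem 4.4 therefore holds in any Hilbert space, provided that the derivatives up to order $m$ are bounded on bounded sets and $I-T'(u)$ has closed range at one fixed point $u$. The linear example in [8] shows that the last assumption cannot be omitted.

(d) The proof extends segments beyond the convex hull of the iterates. It does not cover mappings that are nonexpansive only on a proper convex subset, which are allowed in [13]. We have also not determined whether (4.8) holds at $p=p_d$ for $C^\infty$ mappings, or the optimal exponent for $C^m$ mappings with $3\le m<\infty$ and $d\ge2$.

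## 5. Proximal point algorithm

Let $A:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, and hence maximal monotone. Its resolvent is $J_A:=(I+A)^{-1}$, and $R_A:=2J_A-I$ is nonexpansive with $\mathrm{Fix}(R_A)=A^{-1}(0)$. For $\{\beta_k\}\subset[0,2]$, the relaxed proximal point algorithm is
$$x_{k+1}=(1-\beta_k)x_k+\beta_kJ_A(x_k),\qquad k=0,1,2,\ldots. \tag{5.1}$$
This is (1.1) with $T=R_A$ and $\alpha_k=\beta_k/2$, and we define $\sigma_k$ accordingly.

**Theorem 5.1.** *Suppose that $\sigma_k\to\infty$.*

(i) *If $A:\mathbb R^d\to\mathbb R^d$ is monotone and $C^\infty$, and $A^{-1}(0)\ne\emptyset$, then every sequence generated by (5.1) satisfies*
$$\|(I-J_A)(x_k)\|=o(\sigma_k^{-p})\qquad\text{for every } p<p_d .$$

(ii) *Let $\limsup_k\beta_k<2$ and let $\{\eta_k\}$ be a sequence of positive numbers tending to zero. In each case of Corollary 3.3, there exist a monotone mapping $A$ of the stated class, with $A(0)=0$, and a point $x_0$ such that*
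$$\limsup_{k\to\infty}\ \sigma_k^p\,\|(I-J_A)(x_k)\|/\eta_k=\infty .$$

*Proof.* (i) The mapping $I+A$ is bijective, and $I+A'(x)$ is invertible because $A'(x)$ is monotone. By the inverse function theorem, $J_A$ is $C^\infty$. Apply Theorem 4.4 to $R_A$, noting that $I-R_A=2(I-J_A)$.

(ii) Let $T$ be given by Corollary 3.3 and put $J:=(I+T)/2$. Since $I-T$ is firmly nonexpansive, $I-J$ has Lipschitz constant at most $1/2$. Thus $J$ is a diffeomorphism of $\mathbb R^d$ of the same class as $T$. As $J$ is firmly nonexpansive, $A:=J^{-1}-I$ is monotone. Finally, $A(0)=0$ and $R_A=T$. □

**Remark 5.2.** Taking $m=2$ in part (ii) shows that, when $\limsup_k\beta_k<2$, the rate in [13, Theorem 4.2] cannot be improved for single-valued $C^2$ operators on the plane.

## 6. Douglas–Rachford method

For continuous monotone mappings $A,B:\mathbb R^d\to\mathbb R^d$ and $\{\gamma_k\}\subset[0,2]$, the Douglas–Rachford method is
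$$x_{k+1}=x_k+\gamma_k\big(J_BR_A(x_k)-J_A(x_k)\big),\qquad k=0,1,2,\ldots. \tag{6.1}$$
Since $I-R_BR_A=2(J_A-J_BR_A)$, this is (1.1) with $T=R_BR_A$ and $\alpha_k=\gamma_k/2$. Again $\sigma_k$ is defined accordingly. In [13], the shadow sequence $\{J_A(x_k)\}$ is assessed by $\|J_A(x_k)-J_BR_A(x_k)\|$. For smooth operators we can also estimate the value of $A+B$ along this sequence.

**Theorem 6.1.** *Suppose that $\sigma_k\to\infty$.*

(i) *If $A,B:\mathbb R^d\to\mathbb R^d$ are monotone and $C^\infty$, and $(A+B)^{-1}(0)\ne\emptyset$, then for every sequence generated by (6.1) and every $p<p_d$, both*
$$\|J_A(x_k)-J_BR_A(x_k)\|\qquad\text{and}\qquad\|(A+B)(J_A(x_k))\| \tag{6.2}$$
*are $o(\sigma_k^{-p})$.*

(ii) *Let $\limsup_k\gamma_k<2$ and let $\{\eta_k\}$ be a sequence of positive numbers tending to zero. In each case of Corollary 3.3, there exist monotone mappings $A,B$ of the stated class, with $A(0)=B(0)=0$, and a point $x_0$ such that neither quantity in (6.2) is $O(\eta_k\sigma_k^{-p})$.*

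*Proof.* (i) If $A(u)+B(u)=0$, then $u+A(u)$ is a fixed point of $R_BR_A$. As in Theorem 5.1, the mapping $R_BR_A$ is $C^\infty$. Theorem 4.4 therefore gives the first estimate.

Put $y_k:=J_A(x_k)$ and $z_k:=J_BR_A(x_k)$. Then $A(y_k)=x_k-y_k$ and $B(z_k)=2y_k-x_k-z_k$, so
$$(A+B)(y_k)=y_k-z_k+B(y_k)-B(z_k).$$
Both sequences are bounded, and $B$ is Lipschitz on bounded sets. Hence the second estimate follows from the first.

(ii) Take $B=0$, and take $A$ from Theorem 5.1(ii) with $\beta_k=\gamma_k$. Then (6.1) reduces to (5.1), and both quantities in (6.2) equal $\|(I-J_A)(x_k)\|$. □

**Remark 6.2.** When $\limsup_k\gamma_k<2$, both estimates in [13, Theorem 5.3] are thus best possible for $C^2$ operators on the plane. For $C^\infty$ operators on $\mathbb R^d$, the optimal exponent rises from $1/2$ to $p_d$.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (Springer, New York, 2011).

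[2] J. M. Borwein, G. Li and M. K. Tam, 'Convergence rate analysis for averaged fixed point iterations in common fixed point problems', *SIAM J. Optim.* **27** (2017), 1–33.

[3] R. I. Boţ and D.-K. Nguyen, 'Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$', *SIAM J. Numer. Anal.* **61** (2023), 2813–2843.

[4] M. Bravo and R. Cominetti, 'Sharp convergence rates for averaged nonexpansive maps', *Israel J. Math.* **227** (2018), 163–188.

[5] H. Brézis and P.-L. Lions, 'Produits infinis de résolvantes', *Israel J. Math.* **29** (1978), 329–345.

[6] P. L. Combettes and J. I. Madariaga, 'Almost supermartingale extensions of Olivier's theorem', Preprint, 2026, arXiv:2607.02489.

[7] R. Cominetti, J. A. Soto and J. Vaisman, 'On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis', *Israel J. Math.* **199** (2014), 757–772.

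[8] D. Davis and W. Yin, 'Convergence rate analysis of several splitting schemes', in: *Splitting Methods in Communication, Imaging, Science, and Engineering* (eds. R. Glowinski, S. Osher and W. Yin) (Springer, Cham, 2016), 115–163.

[9] G. Gu and J. Yang, 'Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems', *SIAM J. Optim.* **30** (2020), 1905–1921.

[10] U. Jang and E. K. Ryu, 'Higher-order derivatives do not accelerate the computation of fixed points', Preprint, 2026, arXiv:2607.05947.

[11] Y. Kobayashi, 'Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups', *J. Math. Soc. Japan* **27** (1975), 640–665.

[12] J. Liang, J. Fadili and G. Peyré, 'Convergence rates with inexact nonexpansive operators', *Math. Program.* **159** (2016), 403–434.

[13] S. Matsushita, 'On the convergence rate of the Krasnosel'skiĭ–Mann iteration', *Bull. Aust. Math. Soc.* **96** (2017), 162–170.

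[14] I. Miyadera and S. Ôharu, 'Approximation of semi-groups of nonlinear operators', *Tôhoku Math. J.* **22** (1970), 24–47.

[15] J. Park and E. K. Ryu, 'Accelerated infeasibility detection of constrained optimization and fixed-point iterations', in: *Proceedings of the 40th International Conference on Machine Learning* (PMLR, 2023).

[16] R. T. Rockafellar, 'Local boundedness of nonlinear, monotone operators', *Michigan Math. J.* **16** (1969), 397–407.
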